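# How Resilient Can Competition Be? The Minimax Error of Friedkin–Johnsen Averaging of Uncorrelated Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballotta, Como, Shamma, and Schenato proposed the Friedkin–Johnsen dynamics to protect average consensus from misbehaving agents. They left open the design of the network and of agent-specific competition parameters. We solve this joint design problem for uncorrelated observations of equal variance and the worst-case placement of a given number of misbehaving agents. For every network size with at least two regular agents, and every covariance of the deception biases, we find the exact minimax consensus error over all stable time-invariant designs. These include directed networks, signed weights, and heterogeneous nonnegative competition. Without deception noise, the only optimal design with no self-loops is the complete graph with uniform weights and uniform competition. The lower bound follows from a conservation law that holds exactly when the misbehaving agents are drawn from a determinantal distribution. We also find the exact large-network limit when each agent listens to at most $\Delta\ge2$ others, for nonnegative weights and a fixed number of misbehaving agents with uncorrelated biases.

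## I. Introduction

An agent that averages the messages of its neighbors also relays their mistakes. If one participant keeps repeating a wrong value, the network feeds on that value until every state equals it.

A simple defense is to let each agent hold on to its own observation. This competitive attitude weakens the intruder, but it also keeps the honest agents apart. A designer may hope to avoid the dilemma by rewiring the network, or by making some agents more competitive than others. We determine how much such choices can achieve.

### A. Related Literature

Filtering rules such as W-MSR [3] obtain resilience by discarding extreme messages. Ballotta *et al.* [1] instead use the Friedkin–Johnsen (FJ) dynamics [2] with a common competition parameter $\lambda$, and give conditions under which the best $\lambda$ on a given network lies in $(0,1)$. Their experiments, which include the worst-case choice of a misbehaving agent, suggest that connectivity and degree balance help [1, Sec. V]. They defer both the analysis of network design and the design of heterogeneous parameters [1, Remark 4 and Sec. VII].

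Later work treats trust information [4], vanishing competition [5], and distributed learning [6]. Abedini *et al.* [7] compute the influence of a stubborn attacker on star and complete networks. To our knowledge, none of these works bounds the error from below over all designs.

Minimax problems for the FJ model also appear in opinion dynamics [8], [9]. The closest is due to Gaitonde, Kleinberg, and Tardos [8]. They show that the complete graph minimizes the worst-case polarization–disagreement index among undirected graphs of given total weight. Their adversary selects initial opinions and all agents follow the protocol, which leads to an eigenvalue problem. Here the adversary selects the agents that abandon the protocol, so each choice produces a different dynamical system.

Our attack distribution comes from random spanning forests. Avena and Gaudillière [11] showed that the roots of such forests are determinantal and form targets whose mean hitting time is independent of the starting point. Weighting subsets by determinants to clear denominators is also the idea of volume sampling [12]. Our analysis of sparse networks uses the hitting probabilities that underlie harmonic influence [10].

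### B. Novel Contribution

Throughout, observations are uncorrelated with unit variance, the protocol is time invariant, and $M$ of the $N$ agents misbehave.

First, we turn the competition–collaboration trade-off into an identity (Proposition 1). It links the weight that regular agents retain on their own observations to the weight that they concede to misbehaving agents, and it requires no symmetry of the network.

Second, we deduce the exact minimax error for all $1\le M\le N-2$ (Theorem 1). Against worst-case placement, no use of heterogeneous competition, directed links, or negative weights improves on the uniform complete graph. For a fixed number of misbehaving agents with uncorrelated biases of variance $d$, the optimal error tends to
$$2\sqrt D,\qquad D=M(1+d).$$

Third, in the same regime, we restrict each agent to nonnegative weights on at most $\Delta\ge2$ neighbors. The optimal error then tends to
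$$\frac{D}{\Delta-1}+2\sqrt{\frac{D\Delta}{\Delta-1}},$$
and regular directed networks with uniform competition attain this limit (Theorem 2).

### C. Organization of the Article

Section II states the design problem, and Section III solves it. Section IV treats sparse networks. Section V compares the results with other attack models and protocols, and Section VI lists open questions. Detailed proofs are in the Appendix.

## II. Setup and Problem Formulation

The agents are $\mathcal V=\{1,\dots,N\}$. A set $\mathcal M$ of $M\ge1$ agents misbehaves, and the remaining set $\mathcal R$ contains $R=N-M\ge2$ regular agents. We write $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^\top$, with sizes given by the context. The principal submatrix of $X$ indexed by $\mathcal R$ is $X_{\mathcal R}$.

Regular agent $i$ starts from its observation $\theta_i$ and runs
$$x_i(k+1)=\lambda_i\theta_i+\sum_{j\in\mathcal V}A_{ij}x_j(k).\tag{FJ}$$

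**Assumption 1 (Designs).** A *design* is a pair $(A,\lambda)$ with $A\in\mathbb R^{N\times N}$, $\lambda\in[0,\infty)^N$, and $A\mathbf 1+\lambda=\mathbf 1$, such that $A_{\mathcal R}$ is Schur stable for every set $\mathcal R$ of size $R$.

Put $\Lambda=\operatorname{diag}(\lambda)$. The assumption covers $A=(I-\Lambda)W^o$ for every irreducible row-stochastic $W^o$ and all $\lambda_i\in[0,1]$. The protocol of [1] is the case of equal $\lambda_i$ and no self-loops, that is, $A_{ii}=0$.

### A. Misbehaving Agents

A *placement* is an ordered list $(m_1,\dots,m_M)$ of distinct agents, which form $\mathcal M$. As in [1], they transmit
$$x_{m_l}(k)=\theta_{m_l}+v_l+n_l(k),$$
where $v$ is the deception bias and $n(k)$ is the deception noise.

**Assumption 2 (Statistics).** The vectors $\theta,v,n(0),n(1),\dots$ have zero mean and are mutually uncorrelated. The covariances of $\theta$, $v$, and $n(k)$ are $I$, $V\succeq0$, and $Q\succeq0$, respectively.

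### B. Performance Metric

Let $\bar\theta_{\mathcal R}$ be the average of the regular observations. The consensus error of [1] and its worst-case value are
$$e=\lim_{k\to\infty}\mathbb E\sum_{i\in\mathcal R}\big(x_i(k)-\bar\theta_{\mathcal R}\big)^2,\qquad \mathcal E(A,\lambda)=\max_{\text{placements}}e .$$
The designer knows $M$, $V$, and $Q$, and minimizes $\mathcal E$. The placement may depend on the design, but not on the observations.

## III. Optimal Resilient Average Consensus

### A. Computation of the Consensus Error

For a given placement, define
$$K=(I-A_{\mathcal R})^{-1}\Lambda_{\mathcal R},\qquad H=(I-A_{\mathcal R})^{-1}A_{\mathcal{RM}} .$$
Without noise, the regular states converge to $K\theta_{\mathcal R}+H(\theta_{\mathcal M}+v)$. Assumption 1 gives $K\mathbf 1+H\mathbf 1=\mathbf 1$, and Assumption 2 gives $e=e_0+e_n$, where
$$e_0=\|K-J/R\|_F^2+\operatorname{Tr}\big(H(I+V)H^\top\big),\qquad e_n=\sum_{k\ge0}\|A_{\mathcal R}^kA_{\mathcal{RM}}Q^{1/2}\|_F^2.\tag{1}$$
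We call $e_0$ the *static error* and denote its maximum over placements by $\mathcal E_0$. Thus $\mathcal E\ge\mathcal E_0$, with equality if $Q=0$.

**Lemma 1 (Slow updates remove the noise).** For $\eta\in(0,1]$, the pair $((1-\eta)I+\eta A,\ \eta\lambda)$ is a design. Its worst-case error is $\mathcal E_0(A,\lambda)+O(\eta)$ as $\eta\to0$.

*Proof.* See Appendix B. ∎

Next, we separate the consensus direction from the others. Fix an orthogonal $R\times R$ matrix $U$ with first column $\mathbf 1/\sqrt R$, and write
$$U^\top KU=\begin{bmatrix}1-h&b^\top\\ c&aI+Y\end{bmatrix},\qquad \operatorname{Tr}Y=0.\tag{2}$$
The scalar $h=\mathbf 1^\top H\mathbf 1/R$ is the average weight conceded to misbehaving agents. The scalar $a$ is the average gain on disagreement directions, so it measures effective competition. All quantities in (2) depend on $\mathcal R$. Finally, set
$$\nu=\frac{\mathbf 1^\top(I+V)\mathbf 1}{M^2},\qquad \gamma=1+R\nu .$$

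**Lemma 2 (Error decomposition).** For each set $\mathcal R$, the average of $e_0$ over the orderings of $\mathcal M$ is at least
$$(R-1)a^2+\gamma h^2+\|b\|^2+\gamma\|c\|^2+\|Y\|_F^2.\tag{3}$$

*Proof.* See Appendix B. ∎

### B. A Conservation Law for the Competition–Collaboration Trade-off

We begin with the *uniform complete design*, in which all agents use one parameter $s\in[0,1]$ and $A=(1-s)(J-I)/(N-1)$. Here $b$, $c$, and $Y$ vanish. Diagonalizing $A_{\mathcal R}$ gives
$$a=\frac{s(N-1)}{N-s},\qquad h=\frac{M(1-s)}{M+s(R-1)} .\tag{4}$$
As $s$ runs through $[0,1]$, the pair $(a,h)$ runs through the arc
$$(M+Ra)(M+Rh)=MN,\qquad a,h\ge0.\tag{5}$$
The equation in (5) is equivalent to $a+h+\frac RMah=1$. Since $H=(h/M)\mathbf 1\mathbf 1^\top$, every placement has static error
$$e_0=(R-1)a^2+\gamma h^2.\tag{6}$$

Other designs can make both $a$ and $h$ small for some placements. The next result shows that a version of (5) nevertheless survives on average.

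**Proposition 1 (Conservation law).** For every design, there is a probability distribution $\pi$ on the sets $\mathcal R$ of size $R$ such that
$$\mathbb E_\pi[\Phi]=1,\qquad \Phi=a+h+\frac RM\,ah+\frac{R}{M(R-1)}\,b^\top c.\tag{7}$$
If every $\lambda_i$ is positive, one can take
$$\pi(\mathcal R)\ \propto\ \det(I-A_{\mathcal R})\prod_{m\notin\mathcal R}\lambda_m.\tag{8}$$

*Sketch of proof.* Let $B=\Lambda^{-1}(I-A)$, so that $K=(B_{\mathcal R})^{-1}$. After multiplication by $\det B_{\mathcal R}$, the quantity $\Phi$ is a combination of principal minors of $B+zI$ and $B+zI+J$ and of their derivatives in $z$. These two matrices differ in only one eigenvalue, which forces a linear relation among the sums of their minors. Appendix C gives the full proof. ∎

For positive $\lambda$, let $L=B^{-1}$ be the steady-state matrix without misbehaving agents. By Jacobi's identity for complementary minors, (8) selects $\mathcal M$ with probability proportional to $\det L_{\mathcal M}$. In words, a single attacker picks each agent in proportion to that agent's influence on itself.

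### C. The Minimax Error

Define
$$e^*=\min\big\{(R-1)a^2+\gamma h^2:\ (a,h)\text{ satisfies (5)}\big\}.\tag{9}$$

**Theorem 1 (Exact minimax error).** Let Assumptions 1 and 2 hold, with $1\le M\le N-2$. Problem (9) has a unique minimizer $(a^*,h^*)\in(0,1)^2$, and the following statements hold.

1. Every design satisfies $\mathcal E\ge\mathcal E_0\ge e^*$.
2. The uniform complete design with parameter $\lambda^*=Na^*/(N-1+a^*)$ has $\mathcal E_0=e^*$. It is the only design without self-loops that has this property.
3. For every $Q$, the infimum of $\mathcal E$ over all designs is $e^*$. If $Q=0$, the design in 2) attains it.

*Sketch of proof.* Let $\kappa$ be the Lagrange multiplier of (9). The stationarity equations force $\kappa$ to be small enough that (3) minus $\kappa\Phi$ is strictly convex. It follows that (3) is at least $e^*+\kappa(\Phi-1)$ for every $\mathcal R$, and averaging with Proposition 1 removes the last term. Equality determines all $R\times R$ principal submatrices of $B$. Appendix D gives the full proof. ∎

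In words, the joint choice of all weights and competition parameters reduces to a scalar minimization along (5). For example, $N=100$, $M=1$, and $V=10$ give $e^*\approx5.19$ and $\lambda^*\approx0.17$.

**Remark 1 (Correlated observations).** The static error is linear and monotone in the covariance of $(\theta,v)$. If the observations have covariance $\Sigma\succeq\sigma^2I$ with $\sigma>0$, the worst-case error is therefore at least $\sigma^2e^*$, with $e^*$ computed from $V/\sigma^2$. This value is still the exact infimum when $\Sigma=\sigma^2I+\xi J$ with $\xi\ge0$, because the rows of $[\,K-J/R\ \ H\,]$ sum to zero.

### D. Performance vs. Misbehavior

**Corollary 1 (Size of the minimax error).** Let $\bar e=2(M/R)\sqrt{\gamma(R-1)}$. Then
$$\bar e\left(1-\sqrt{\frac{\bar e}{R-1}+\frac{\bar e}{\gamma}}\right)\le e^*\le\bar e.\tag{10}$$
In particular, $e^*\sim2\sqrt{\mathbf 1^\top(I+V)\mathbf 1}$ as $N\to\infty$ in each of the following cases:

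1. $M$ and $V$ are fixed;
2. $V=dI$ with $d\ge0$ fixed, and $M=o(N^{2/3})$;
3. $V=dJ$ with $d>0$ fixed, and $M=o(N)$.

*Proof.* See Appendix E. ∎

Case 3 describes colluding agents that share one bias. If also $M\to\infty$, the optimal mean-square error per regular agent is asymptotic to $2\sqrt d\,M/N$. It is of first order in the fraction of misbehaving agents.

## IV. The Role of the Communication Network

The optimal design of Theorem 1 uses every link. We call a design *$\Delta$-sparse* if $A$ is entrywise nonnegative and each row has at most $\Delta$ nonzero off-diagonal entries. This class includes the FJ dynamics on every connected undirected graph of maximum degree $\Delta$. Let $e^*_\Delta(N)$ be the infimum of $\mathcal E$ over $\Delta$-sparse designs.

**Theorem 2 (Exact price of sparsity).** Let Assumptions 1 and 2 hold. Fix integers $M\ge1$ and $\Delta\ge2$, a diagonal $V$, and any $Q$. Put $D=M+\operatorname{Tr}V$ and $\rho=\Delta/(\Delta-1)$. Then
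$$\lim_{N\to\infty}e^*_\Delta(N)=\frac D{\Delta-1}+2\sqrt{D\rho}.\tag{11}$$
If $Q=0$, the limit is attained by directed networks without self-loops, with all in-degrees and out-degrees equal to $\Delta$, uniform weights, and common competition $(D/\rho)^{1/4}N^{-1/2}$.

*Sketch of proof.* The influence of a stubborn agent is a vector of hitting probabilities. Counting loop-erased paths shows that, in any design of bounded error, the nonconstant part of this vector has squared norm at least $\rho-o(1)$ on average over the agents. If almost all these vectors have squared norm at most $t$, the error without misbehaving agents is then at least about $\rho/(t-\rho)$. Attacking the most influential agents adds about $D(t-1)$. Minimizing the sum over $t$ gives (11), and oriented expanders of large girth achieve it. Appendix F gives the full proof. ∎

Compared with Corollary 1, sparsity adds the term $D/(\Delta-1)$ and multiplies the unconstrained limit by $\sqrt\rho$. The optimal limiting error thus grows linearly with the bias variance at bounded degree, but only as its square root on the complete graph.

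The theorem also makes the observations of [1, Sec. V] precise in this regime. The optimal limit strictly decreases with $\Delta$, and no unbalanced or heterogeneous $\Delta$-sparse design beats the best regular homogeneous one in the limit.

## V. Comparison with Existing Literature

The experiments in [1] use both worst-case and uniformly random placements. The two models lead to different optimal designs.

**Proposition 2 (Random vs. worst-case placement).** Let $Q=0$, $V=dJ$ with $d>0$ fixed, and $M=\lfloor N^{3/4}\rfloor$. There are designs with $A\ge0$ whose mean error under a uniformly random placement is $O(N^{1/2})$. In contrast, $e^*\sim2\sqrt d\,N^{3/4}$.

*Proof.* See Appendix E. ∎

The uniform complete design has the same error for every placement, so under random placement it can be beaten by an unbounded factor. Consequently, Theorem 1 cannot be proved by averaging uniformly over placements. The attack distribution must depend on the design, as (8) does.

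**Remark 2 (Scope of the lower bound).** Time invariance is essential. Suppose that $Q=0$ and that each agent averages all $N$ initial messages once and then stops. Its deviation from $\bar\theta_{\mathcal R}$ is $M/N$ times the difference between the misbehaving and regular averages. The total error is
$$R(M/N)^2(\nu+1/R)=\gamma M^2/N^2 .$$
For fixed $M$ and $V$, this is $O(1/N)$, whereas $e^*$ tends to a positive constant. The bound of Theorem 1 is thus a cost of operating (FJ) at steady state. It does not apply to nonlinear rules such as W-MSR [3].

## VI. Conclusion and Future Work

We have determined how far time-invariant competition can protect the averaging of uncorrelated, equal-variance observations against worst-case placement. A conservation law gives the exact optimum at every network size. For nonnegative weights and a fixed number of uncorrelated biases, we have also found the exact asymptotic cost of a degree constraint.

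The sparse construction is directed, and the best constant for undirected graphs remains open. So do the sparse problem with correlated biases and the exact minimax error for general correlated observations.

## Appendix

### A. Useful Lemmas

**Lemma A.1 (Linear algebra).** Let $X$ be a real square matrix.

1. The sum of the $r\times r$ principal minors of $X$ is the $r$th elementary symmetric polynomial of its eigenvalues.
2. If $X$ is invertible, then $\det(X+J)-\det X=\det X\cdot\mathbf 1^\top X^{-1}\mathbf 1$. At $z=0$, the derivatives of $\det(X+zI)$ and $(X+zI)^{-1}$ are $\det X\cdot\operatorname{Tr}X^{-1}$ and $-X^{-2}$.
3. (Brauer [13].) If $X$ is $N\times N$, satisfies $X\mathbf 1=\mathbf 1$, and has eigenvalues $1,\mu_2,\dots,\mu_N$, then $X+J$ has eigenvalues $1+N,\mu_2,\dots,\mu_N$.
4. If $X$ is Schur stable, then $\det(I-X)>0$.

**Lemma A.2 (Expanders of large girth).** Fix $\Delta\ge2$. There are $\beta\in(0,1)$ and integers $k_N\to\infty$, with $k_N\le\log N$, such that the following holds for all large $N$. Some simple $2\Delta$-regular graph on $N$ vertices has girth greater than $2k_N$ and second largest adjacency eigenvalue at most $2\Delta(1-\beta)$.

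*Proof.* Consider a uniformly random simple $2\Delta$-regular graph. For each fixed $k$, the probability that its girth exceeds $2k$ has a positive limit [15]. For each $\epsilon>0$, its second eigenvalue is at most $2\sqrt{2\Delta-1}+\epsilon$ with probability tending to one [16]. Since $2\sqrt{2\Delta-1}<2\Delta$, it suffices to let $k_N$ grow slowly enough. ∎

We also use the perturbation
$$A^\eta=(1-\eta)A,\qquad\lambda^\eta=(1-\eta)\lambda+\eta\mathbf 1,\qquad0<\eta<1.\tag{12}$$
This is a design with positive competition parameters, and it is $\Delta$-sparse if $(A,\lambda)$ is. For each placement, its matrices $K$ and $H$ converge to those of $(A,\lambda)$ as $\eta\to0$.

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* The modification preserves the row-sum condition and leaves $K$ and $H$ unchanged. For each $\mathcal R$, choose an induced norm with $\|A_{\mathcal R}\|=q<1$. Then
$$\|(1-\eta)I+\eta A_{\mathcal R}\|\le1-\eta(1-q),$$
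which proves stability. By (1), the new noise term is at most a constant times
$$\eta^2\sum_{k\ge0}(1-\eta(1-q))^{2k}=O(\eta).$$
There are finitely many placements, so the claim follows. ∎

*Lemma 2.* From (2) and $H\mathbf 1=\mathbf 1-K\mathbf 1$,
$$\|K-J/R\|_F^2=h^2+\|b\|^2+\|c\|^2+(R-1)a^2+\|Y\|_F^2,\qquad\|H\mathbf 1\|^2=R(h^2+\|c\|^2).$$
Averaging over the orderings of $\mathcal M$ replaces $I+V$ in (1) by its average $\bar C$ under simultaneous permutations of rows and columns. The matrix $\bar C$ is positive semidefinite and satisfies $\bar C\mathbf 1=M\nu\mathbf 1$. Hence $\bar C\succeq\nu J$, and
$$\operatorname{Tr}(H\bar CH^\top)\ge\nu\|H\mathbf 1\|^2.$$
Adding the two contributions gives (3). ∎

### C. Proof of Proposition 1

*1) Part one: positive parameters.* Let $B=\Lambda^{-1}(I-A)$. Then $B\mathbf 1=\mathbf 1$ and $K=(B_{\mathcal R})^{-1}$. The minors $\det B_{\mathcal R}$ are positive and proportional to the weights in (8).

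Let $1,\mu_2,\dots,\mu_N$ be the eigenvalues of $B$. Let $E_r(z)$ be the $r$th elementary symmetric polynomial of the $N-1$ numbers $\mu_j+z$. Summing over all sets of size $R$, define
$$p(z)=\sum_{\mathcal R}\det(B_{\mathcal R}+zI),\qquad q(z)=\sum_{\mathcal R}\det(B_{\mathcal R}+zI+J)-p(z).$$
Parts 1 and 3 of Lemma A.1 give
$$p=E_R+(1+z)E_{R-1},\qquad q=NE_{R-1}.$$
Moreover, $E_R'=(N-R)E_{R-1}=ME_{R-1}$. Therefore
$$Np'(0)=(M+1)q(0)+q'(0).\tag{13}$$

We now evaluate the same quantities with part 2 of Lemma A.1. Put $u=1-h$. Since $\pi(\mathcal R)=\det B_{\mathcal R}/p(0)$, decomposition (2) yields
$$\begin{aligned}
p'(0)/p(0)&=\mathbb E_\pi[\operatorname{Tr}K]=\mathbb E_\pi[u+(R-1)a],\\
q(0)/p(0)&=\mathbb E_\pi[\mathbf 1^\top K\mathbf 1]=\mathbb E_\pi[Ru],\\
q'(0)/p(0)&=\mathbb E_\pi[(\operatorname{Tr}K)\mathbf 1^\top K\mathbf 1-\mathbf 1^\top K^2\mathbf 1]=\mathbb E_\pi[R(R-1)ua-Rb^\top c].
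\end{aligned}$$
The last line uses $\mathbf 1^\top K^2\mathbf 1=R(u^2+b^\top c)$.

Substitute these expressions into (13), use $(M+1)R-N=M(R-1)$, and divide by $R-1$. This gives
$$\mathbb E_\pi\Big[Mu+Rua-Na-\frac R{R-1}b^\top c\Big]=0.$$
The expression in brackets equals $M(1-\Phi)$, which proves (7).

*2) Part two: general parameters.* Let $\pi^\eta$ be the distribution (8) for the design (12). Take any limit point $\pi$ of $\pi^\eta$ as $\eta\to0$. Each $\Phi$ is continuous in $K$, so (7) passes to the limit. ∎

### D. Proof of Theorem 1

*1) Part one: a pointwise inequality.* The arc (5) is the graph of $h=(1-a)/(1+Ra/M)$ on $[0,1]$, and this function has negative derivative. Along the arc, the objective in (9) has negative derivative at $a=0$ and positive derivative at $a=1$. Any minimizer $(a^*,h^*)$ therefore lies in $(0,1)^2$, and there is $\kappa>0$ with
$$2(R-1)a^*=\kappa\Big(1+\frac RMh^*\Big),\qquad2\gamma h^*=\kappa\Big(1+\frac RMa^*\Big).\tag{14}$$
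Multiplying these equations gives $4\gamma(R-1)a^*h^*>(\kappa R/M)^2a^*h^*$. Since $R\ge2$, we obtain
$$\frac{\kappa R}M<2\sqrt{\gamma(R-1)},\qquad\frac{\kappa R}{M(R-1)}<2\sqrt\gamma.\tag{15}$$

For unrestricted real arguments, consider
$$G(a,h,b,c,Y)=(R-1)a^2+\gamma h^2+\|b\|^2+\gamma\|c\|^2+\|Y\|_F^2-\kappa(\Phi-1).$$
By (15), its quadratic parts in $(a,h)$ and in $(b,c)$ are positive definite. By (14), the point $(a^*,h^*,0,0,0)$ is stationary. Hence
$$G\ge e^*,\quad\text{with equality only at }(a^*,h^*,0,0,0).\tag{16}$$
In particular, the minimizer of (9) is unique.

*2) Part two: the minimax value.* Draw $\mathcal R$ from the distribution $\pi$ constructed in Appendix C, and order $\mathcal M$ uniformly at random. Lemma 2, (7), and (16) give
$$\mathcal E_0\ge\mathbb E_\pi[G+\kappa(\Phi-1)]=\mathbb E_\pi[G]\ge e^*.\tag{17}$$
This proves statement 1). By (4), the parameter $s=\lambda^*$ produces $(a^*,h^*)$. By (6), the corresponding uniform complete design has $\mathcal E_0=e^*$. Lemma 1 then proves statement 3).

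*3) Part three: uniqueness.* Suppose that a design has $\mathcal E_0=e^*$. By (16) and (17), every $\mathcal R$ with $\pi(\mathcal R)>0$ has
$$K=K^*:=(1-h^*)J/R+a^*(I-J/R).$$
Fix one such set. Since $K^*$ is invertible, $\lambda_i>0$ for all $i\in\mathcal R$.

Suppose that $\lambda_j=0$ for some $j\notin\mathcal R$. Choose $i\in\mathcal R$ and put $\mathcal R'=(\mathcal R\setminus\{i\})\cup\{j\}$. As $\eta\to0$,
$$\frac{\pi^\eta(\mathcal R)}{\pi^\eta(\mathcal R')}=\frac{\det(I-A^\eta_{\mathcal R})}{\det(I-A^\eta_{\mathcal R'})}\cdot\frac{\lambda_j^\eta}{\lambda_i^\eta}\longrightarrow0,$$
which contradicts $\pi(\mathcal R)>0$.

Thus all parameters are positive, and $\pi$ has full support. It follows that $B_{\mathcal R}=(K^*)^{-1}$ for every $\mathcal R$. Since $R\ge2$, this determines every entry of $B$. Without self-loops, $B$ determines the design through $\lambda_i=1/B_{ii}$ and $A=I-\Lambda B$. ∎

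### E. Proofs of Corollary 1 and Proposition 2

*Corollary 1.* On the arc (5),
$$(R-1)a^2+\gamma h^2\ge2\sqrt{\gamma(R-1)}\,ah=\bar e\,(1-a-h).$$
Equality holds at the point where $(R-1)a^2=\gamma h^2$, so $e^*\le\bar e$. At the minimizer, the Cauchy–Schwarz inequality gives
$$(a^*+h^*)^2\le e^*\Big(\frac1{R-1}+\frac1\gamma\Big).$$
Together these prove (10).

In all three cases, $R\nu\ge R/M\to\infty$, so $\gamma\sim R\nu$ and $\bar e\sim2M\sqrt\nu$. It remains to check that $M\sqrt\nu/R$ and $M/(R\sqrt\nu)$ tend to zero. In cases 1 and 3, this holds because $\nu$ is bounded above and away from zero. In case 2, we have $\nu=(1+d)/M$, and both ratios are $O(M^{3/2}/N)$. ∎

*Proposition 2.* Choose $n=\lceil\sqrt N\rceil$ hubs. Each hub has $\lambda_i=1$ and a zero row in $A$. Every other agent has $\lambda_i=0$ and weight $1/n$ on each hub. All principal submatrices of $A$ are nilpotent, so this is a design.

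Let $X$ be the number of misbehaving hubs and put $\epsilon=M/N$. A regular hub contributes at most $1$ to the error. Every other regular agent contributes at most $1/n+1/R+dX^2/n^2$. Under uniform placement, $\mathbb E[X^2]\le n^2\epsilon^2+n\epsilon$. The mean error is therefore at most
$$n+R/n+1+Rd(\epsilon^2+\epsilon/n)=O(\sqrt N).$$
The asymptotic value of $e^*$ follows from case 3 of Corollary 1. ∎

### F. Proof of Theorem 2

By Lemma 1 and (12), it suffices to study $\mathcal E_0$ over $\Delta$-sparse designs with all $\lambda_i>0$.

*1) Random-walk representation.* Consider the walk that, at agent $i$, stops with probability $\lambda_i$ and moves to $j$ with probability $A_{ij}$. The matrix $L=(I-A)^{-1}\Lambda$ is row stochastic, and $L_{ij}$ is the probability that the walk from $i$ stops at $j$.

Let $F_{im}$ be the probability that the walk from $i$ visits $m$, including at time zero. The Markov property gives $L_{im}=F_{im}L_{mm}$. Denote column $m$ of $F$ by $f_m$ and row $m$ of $L$ by $L_{m\cdot}$, and put
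$$t_m=\|f_m\|^2,\qquad r_m=\|L_{m\cdot}\|\le1,\qquad S=\|L-J/N\|_F^2.$$
Since $L$ is row stochastic,
$$S+1=\sum_mr_m^2=\sum_mL_{mm}^2t_m.\tag{18}$$

Given a placement and $m\in\mathcal M$, let $\psi_m(i)$ be the probability that the walk from $i$ enters $\mathcal M$ and does so first at $m$. On $\mathcal R$, the vector $\psi_m$ is a column of $H$. On $\mathcal M$, it is the indicator of $m$. Because $V$ is diagonal,
$$e_0=\|K-J/R\|_F^2+\sum_{l=1}^M(1+V_{ll})\big(\|\psi_{m_l}\|^2-1\big).\tag{19}$$

Splitting the walk at its first visit to $\mathcal M$ gives
$$f_m=\psi_m+\sum_{m'\in\mathcal M\setminus\{m\}}F_{m'm}\psi_{m'},\qquad L=\widetilde K+\sum_{m\in\mathcal M}\psi_mL_{m\cdot},\tag{20}$$
where $\widetilde K$ is $K$ padded with zeros. In particular, $0\le\psi_m\le f_m$ entrywise. The padded matrix $J/R$ has squared Frobenius distance $2M/N$ from $J/N$. Therefore
$$\Big|\,\|K-J/R\|_F-\sqrt S\,\Big|\le\sum_{m\in\mathcal M}\sqrt{t_m}\,r_m+\sqrt{2M/N}.\tag{21}$$

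*2) Lower bound.* It suffices to consider a sequence of designs with $N\to\infty$ and bounded $\mathcal E_0$. By (19), $\|\psi_m\|^2\le1+\mathcal E_0$ for every placement. Every agent belongs to some placement, so (20) gives $\max_mt_m=O(1)$. Then (21) gives $S=O(1)$, and (18) gives
$$\frac1N\sum_ir_i=O(N^{-1/2}).\tag{22}$$

*Step 1: local influence.* Define
$$\phi_m=\mathbf 1^\top f_m/N,\qquad\ell_m=\|f_m-\phi_m\mathbf 1\|^2=t_m-N\phi_m^2 .$$
Note that $\max_m\phi_m=O(N^{-1/2})$. We claim that
$$\liminf_{N\to\infty}\frac1N\sum_m\ell_m\ge\rho.\tag{23}$$

Fix $k$, and let $\mathcal B_i$ be the set of agents reachable from $i$ in at most $k$ moves. It has at most $n_k=\sum_{j=0}^k\Delta^j$ elements. By the Cauchy–Schwarz inequality, the walk from $i$ stops outside $\mathcal B_i$ with probability $p_i\ge1-\sqrt{n_k}\,r_i$.

Erase the loops of the stopped walk in chronological order [14]. For a self-avoiding path $\omega$ from $i$, let $P_i(\omega)$ be the probability that the erased path begins with $\omega$. For each $j\le k$, at most $\Delta^j$ paths of length $j$ have positive probability, and their probabilities sum to at least $p_i$. Their squared probabilities thus sum to at least $p_i^2\Delta^{-j}$.

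The erased path visits $m$ at most once, and only if the walk visits $m$. Hence $F_{im}\ge\sum_{\omega\text{ ending at }m}P_i(\omega)$. Squaring and summing over $m$ gives
$$\sum_{m\in\mathcal B_i}F_{im}^2\ge p_i^2\sum_{j=0}^k\Delta^{-j}\ge(1-2\sqrt{n_k}\,r_i)\sum_{j=0}^k\Delta^{-j}.$$
Using $(F_{im}-\phi_m)^2\ge F_{im}^2-2\phi_m$ and (22), we find
$$\frac1N\sum_m\ell_m\ge\frac1N\sum_i\sum_{m\in\mathcal B_i}(F_{im}-\phi_m)^2\ge\sum_{j=0}^k\Delta^{-j}-o(1).$$
Since $k$ is arbitrary, (23) follows.

*Step 2: the error without misbehavior.* Let $\mathcal T$ consist of $\lceil\sqrt N\rceil$ agents with the largest values of $t_m$. Put
$$t=\min_{m\in\mathcal T}t_m,\qquad\rho_N=\frac1N\sum_{m\notin\mathcal T}\ell_m .$$
The $\ell_m$ are uniformly bounded, so (23) gives $\liminf\rho_N\ge\rho$.

Summing all entries of $L$ gives $\sum_mL_{mm}\phi_m=1$. The Cauchy–Schwarz inequality and (18) then imply
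$$1\le(S+1)\sum_m\frac{\phi_m^2}{t_m}=(S+1)\Big(1-\frac1N\sum_m\frac{\ell_m}{t_m}\Big)\le(S+1)\Big(1-\frac{\rho_N}t\Big).$$
Consequently,
$$t>\rho_N,\qquad S\ge\frac{\rho_N}{t-\rho_N}.\tag{24}$$

*Step 3: the attack.* Draw a placement uniformly among those contained in $\mathcal T$. For two different entries $m,m'$ of this placement,
$$\mathbb E[r_m^2]\le\frac{S+1}{|\mathcal T|},\qquad\mathbb E[F_{m'm}^2]\le\frac{\max_jt_j}{|\mathcal T|-1}.$$
The first bound also holds when $M=1$. Since $M$ is fixed, some placement makes all these $r_m$ and $F_{m'm}$ simultaneously $o(1)$.

For that placement, (20) gives $\|\psi_m\|^2=t_m-o(1)\ge t-o(1)$, and (21) gives $\|K-J/R\|_F^2=S+o(1)$. By (19) and (24),
$$\begin{aligned}\mathcal E_0&\ge\frac{\rho_N}{t-\rho_N}+D(t-\rho_N)+D(\rho_N-1)-o(1)\\&\ge2\sqrt{D\rho_N}+D(\rho_N-1)-o(1).\end{aligned}$$
Since $\rho-1=1/(\Delta-1)$, this is the lower bound in (11).

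*3) Upper bound.* Take the graph of Lemma A.2 and write $k=k_N$. Orient its edges along an Euler tour, so that every in-degree and out-degree is $\Delta$. Let $W$ put weight $1/\Delta$ on each oriented edge. Then $W$ is doubly stochastic, and $x^\top Wx\le(1-\beta)\|x\|^2$ for $x\perp\mathbf 1$.

Use the common parameter $s=\alpha/\sqrt N$, with $\alpha>0$ fixed, and let $A=(1-s)W$. Then
$$L=J/N+sZ,\qquad Z=(I-A)^{-1}(I-J/N).$$
The subspace $\mathbf 1^\perp$ is invariant under $A$, and on it $x^\top(I-A)x\ge\beta\|x\|^2$. Thus $\|Z\|\le1/\beta$.

Let $\delta_m$ be the $m$th unit vector. Directed walks never backtrack in the underlying graph, whose girth exceeds $2k$. The vectors $W^j\delta_m$ with $0\le j\le k$ therefore have disjoint supports, and $W^j\delta_m$ has exactly $\Delta^j$ nonzero entries, each equal to $\Delta^{-j}$. From
$$Z=\sum_{j<k}(1-s)^j(W^j-J/N)+(1-s)^kZW^k,$$
we obtain
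$$\Big\|Z\delta_m-\sum_{j<k}W^j\delta_m\Big\|\le k^2s+\frac k{\sqrt N}+\frac{\Delta^{-k/2}}\beta=o(1).$$

Hence $Z_{mm}\to1$ and $\|Z\delta_m\|^2\to\rho$, uniformly in $m$. It follows that
$$S\to\alpha^2\rho,\qquad t_m=\frac{1/N+s^2\|Z\delta_m\|^2}{(1/N+sZ_{mm})^2}\to\alpha^{-2}+\rho,\qquad r_m\le N^{-1/2}+\frac s\beta\to0,$$
again uniformly in $m$. Equations (19) and (21), together with $\|\psi_m\|^2\le t_m$, give
$$\mathcal E_0\le\alpha^2\rho+D\alpha^{-2}+D(\rho-1)+o(1).$$
The choice $\alpha=(D/\rho)^{1/4}$ proves the upper bound in (11) and the last statement of the theorem. ∎

## References

[1] L. Ballotta, G. Como, J. S. Shamma, and L. Schenato, "Can competition outperform collaboration? The role of misbehaving agents," *IEEE Trans. Autom. Control*, vol. 69, no. 4, pp. 2308–2323, 2024. arXiv:2207.01346.

[2] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, pp. 193–206, 1990.

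[3] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, pp. 766–781, 2013.

[4] L. Ballotta and M. Yemini, "The role of confidence for trust-based resilient consensus," in *Proc. American Control Conf.*, 2024, pp. 2822–2829.

[5] L. Ballotta, Á. Vékássy, S. Gil, and M. Yemini, "Friedkin-Johnsen model with diminishing competition," *IEEE Control Syst. Lett.*, vol. 8, pp. 2679–2684, 2024.

[6] L. Ballotta, N. Bastianello, R. M. G. Ferrari, and K. H. Johansson, "Personalized and resilient distributed learning through opinion dynamics," *IEEE Trans. Control Netw. Syst.*, vol. 13, no. 1, 2026.

[7] S. Abedini, S. Mavali, L. Schönherr, M. Pawelczyk, and R. Burkholz, "Don't trust stubborn neighbors: A security framework for agentic networks," arXiv:2603.15809, 2026.

[8] J. Gaitonde, J. Kleinberg, and É. Tardos, "Adversarial perturbations of opinion dynamics in networks," in *Proc. ACM Conf. Economics and Computation*, 2020. arXiv:2003.07010.

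[9] L. Damonte, G. Como, and F. Fagnani, "Targeting interventions for displacement minimization in opinion dynamics," arXiv:2209.06481, 2022.

[10] L. Vassio, F. Fagnani, P. Frasca, and A. Ozdaglar, "Message passing optimization of harmonic influence centrality," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 1, pp. 109–120, 2014.

[11] L. Avena and A. Gaudillière, "Random spanning forests, Markov matrix spectra and well distributed points," arXiv:1310.1723, 2013.

[12] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, vol. 2, pp. 225–247, 2006.

[13] A. Brauer, "Limits for the characteristic roots of a matrix. IV: Applications to stochastic matrices," *Duke Math. J.*, vol. 19, pp. 75–91, 1952.

[14] G. F. Lawler, "A self-avoiding random walk," *Duke Math. J.*, vol. 47, pp. 655–693, 1980.

[15] B. Bollobás, "A probabilistic proof of an asymptotic formula for the number of labelled regular graphs," *European J. Combin.*, vol. 1, pp. 311–316, 1980.

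[16] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, no. 910, 2008.
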